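\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,tikz}
\newdefinition{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythem}{Theorem}
\newproof{myprf}{Proof}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\area}{\mathrm{area}}

\begin{document}

\begin{frontmatter}
\title{Asymptotic Completeness Theorem for the Bottom-Left Heuristic in Two-dimensional Strip Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper proves that the Bottom-Left heuristic, known since 1980 to be incomplete, is asymptotically complete for two-dimensional strip packing. If rectangles of height at most $h$ can be packed into a strip up to height $H$, then for every $0<\varepsilon\le 1/2$ they can be ordered so that the heuristic packs them into the same strip up to height $(1+\varepsilon)H+O(\varepsilon^{-2}\log(1/\varepsilon))\,h$. For rectangles of fixed orientation, an ordering with this guarantee for the optimal $H$ can be computed in time polynomial in the input size and $1/\varepsilon$. The asymptotic ratio of the heuristic under the best ordering is therefore $1$, where the classical guarantee is $2$. The analogous statement is false for three-dimensional boxes of fixed orientation.
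\end{abstract}
\end{frontmatter}

\section{Introduction}
In the strip packing problem, the input is a set of $n$ rectangles and a container of width $W$ and unbounded height. The rectangles must be placed orthogonally and without overlapping, and the height of the packing is to be minimized. We write $\OPT$ for the minimum height and $h$ for the largest height of a rectangle. Orientations are fixed unless we say otherwise. The problem models cutting parts from a roll of material and scheduling jobs that need contiguous processors.

Many practical algorithms search over orderings of the rectangles and let a placement heuristic turn each ordering into a packing \cite{hopper2001}. The classical choice is the Bottom-Left heuristic of Baker, Coffman and Rivest \cite{baker1980}. It gives each rectangle the lowest position available, and the leftmost one in case of a tie. It can be implemented in quadratic time \cite{chazelle1983}. However good the search is, it cannot find a packing that no ordering produces.

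Huang, Ye and Chen \cite{huang2011} call a placement heuristic \textbf{complete} if it can produce a feasible packing whenever one exists. Their corner occupying theorem shows that completeness holds if both the next rectangle and its bottom-left corner may be chosen. If only the ordering may be chosen, the Bottom-Left heuristic is complete for perfect packings \cite{lesh2004}, but not in general \cite{baker1980}. This leaves the question of how much a search over orderings loses.

Brown \cite{brown1980} showed that the best ordering can lose a factor close to $5/4$, and Hougardy and Zondervan \cite{hz2024} raised this to $4/3$. In these examples $h$ is comparable to $\OPT$, so they do not settle what happens in a long strip. On the positive side, ordering by decreasing width gives height at most $2\,\OPT+h\le3\,\OPT$ \cite{baker1980}, and a more recent ordering gives $\frac{13}{6}\OPT$ \cite{hz2025}. We know of no published ordering whose ratio stays below $2$ as $\OPT/h$ grows. In contrast, the algorithm of Kenyon and R\'emila \cite{kenyon2000}, which is free to choose every position, reaches $(1+\varepsilon)\OPT+O(\varepsilon^{-2})h$. Its additive term was later reduced to $O(\varepsilon^{-1}\log(1/\varepsilon))h$ \cite{sviridenko2012}.

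This paper shows that, asymptotically, the freedom to choose positions is not needed. We prove the following asymptotic completeness theorem: \textit{if rectangles of height at most $h$ can be packed into a strip up to height $H$, then for every $0<\varepsilon\le1/2$ some ordering makes the Bottom-Left heuristic pack them into the same strip up to height $(1+\varepsilon)H+O(\varepsilon^{-2}\log(1/\varepsilon))h$.} No assumption is made on the widths. The ordering is computed from the given packing in polynomial time. Together with \cite{kenyon2000}, this gives an asymptotic fully polynomial approximation scheme whose output is just an ordering. By the examples above, the additive term cannot be omitted.

As in \cite{kenyon2000}, we aim at a packing made of a few layers, each consisting of columns. The heuristic does not respect such a plan, since rectangles drop into old holes and slide to the left. Three lemmas deal with this. The renewal lemma shows that a column, once started, survives these disturbances. The extension lemma starts a column of wide rectangles on arbitrarily rough ground. Narrow rectangles need too many columns to be started one at a time. For them, the lid lemma forces a wide rectangle to the right end of the strip, where its top side provides flat ground.

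Section 2 introduces the notations and definitions. Section 3 proves the asymptotic completeness theorem. Section 4 gives a counterexample in three dimensions.

\section{Notations and definitions}
The heuristic is unaffected by rescaling either axis, so in the definitions and proofs of Sections 2 and 3 we take $W=h=1$. The strip is $[0,1]\times[0,\infty)$. A rectangle placed at $[a,b]\times[c,d]$ has \textit{left end} $a$, \textit{right end} $b$, \textit{span} $[a,b]$, \textit{bottom} $c$ and \textit{top} $d$. It \textit{lies in} an interval if its span does. Two intervals \textit{overlap} if their interiors meet. Logarithms are to base $2$, and all constants in $O(\cdot)$ are absolute.

\begin{mydef}[Bottom-Left Action]
To \textit{place} a rectangle is to give it, among all positions in the strip where it overlaps no earlier rectangle, the one with the smallest bottom and then the smallest left end. Positions inside enclosed holes are allowed, as in \cite{baker1980}. We write $\BL(\pi)$ for the height reached by placing all rectangles in the order $\pi$.
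\end{mydef}

We construct $\pi$ one rectangle at a time, observing where each rectangle goes. The next five definitions are bookkeeping for this construction.

\begin{mydef}[Level]
We maintain a number $y$, the \textit{level}, which is at least the bottom of every placed rectangle. A placed rectangle is \textit{active} if its top is greater than $y$. A subinterval of $[0,1]$ is \textit{free} if it overlaps the span of no active rectangle. An unplaced rectangle of width $w$ \textit{fits} if some interval $[a,a+w]$ is free.
\end{mydef}

\begin{mydef}[Landing and Sinking]
Suppose that $[a,a+w]$ is free and we place a rectangle of width $w$. The position $(a,y)$ is available, so the rectangle gets bottom at most $y$. It \textit{lands} if its bottom is $y$, and \textit{sinks} otherwise. A rectangle that sinks may still be active.
\end{mydef}

Two facts will be used repeatedly.
\begin{enumerate}
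\item[(F1)] If the rectangle lands, its left end is at most $a$, and is either $0$ or the right end of an active rectangle.
\item[(F2)] If it sinks and is active, its span does not overlap the span of any other rectangle with bottom less than $y$ and top at least $y$.
\end{enumerate}
The first holds because the position is leftmost. The second holds because both rectangles meet the horizontal lines just below $y$.

\begin{mydef}[Column]
A \textit{queue} is a list of unplaced rectangles in nonincreasing order of width. Rectangles are always taken from its front, and it \textit{runs out} when its last rectangle is placed. A \textit{base} is a segment of the floor or of the top side of a placed rectangle. A \textit{column} consists of a base and a queue whose rectangles are no wider than the base. Columns may share a queue, but their bases have disjoint relative interiors.

When the level equals the height of its base, we \textit{renew} a column by placing rectangles from its queue until one lands. That rectangle becomes the \textit{head} of the column, and its top side becomes the new base. If the queue is empty before any rectangle lands, the column ends.

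An active rectangle that is not a head is \textit{loose}. To \textit{adopt} a loose rectangle taken from a queue is to create a column with this head and this queue.
\end{mydef}

\begin{mydef}[Sweep]
A \textit{step} raises the level to the smallest top of an active rectangle, and then renews from left to right the columns whose bases are at that height. A step may also stop at a prescribed height before any such top is reached. A \textit{sweep} is a sequence of steps.
\end{mydef}

\begin{mydef}[Filler]
To \textit{fill} with a queue $F$ is to place its front rectangle repeatedly, as long as that rectangle fits. In a sweep \textit{with filler $F$}, we fill with $F$ at the start and at the end of every step. Unless $F$ has run out, the packing is then \textit{full}: every free interval is shorter than the width of the front rectangle of $F$.
\end{mydef}

For the last definition, and throughout the lemmas of Section 3, we fix a packing of height $H$ of all the rectangles and a number $\varepsilon=2^{-\lambda}$, where $\lambda\ge4$ is an integer. The total area is at most $H$. Put
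\[
\gamma=1+\varepsilon H/\lambda,\qquad \Phi=\lambda/\varepsilon^{2}.
\]

\begin{mydef}[Type and Configuration]
A rectangle is \textit{wide} if its width exceeds $\varepsilon$, and \textit{narrow} otherwise. Sort the wide rectangles by nonincreasing width and cut the list into consecutive queues, called \textit{types}, as follows. The \textit{nominal width} $v$ of a type is the width of its first rectangle. The type is closed as soon as its total height reaches $\gamma/v$, or the next rectangle is narrower than $(1-\varepsilon)v$, or the list ends. A \textit{configuration} is a multiset of types whose nominal widths sum to at most $1$.
\end{mydef}

\section{Asymptotic Completeness Theorem}
The proof rests on six lemmas. The first one says that columns can drift only to the left and never obstruct one another.

\begin{mylem}[Renewal Lemma]\label{lem:renew}
At the beginning of a step, all bases at the new level are free. Whenever columns with free bases at the current level are renewed from left to right, every rectangle taken fits, and the right end of each new head is at most the right end of the base it replaces.
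\end{mylem}

\begin{myprf}
Just after the level is raised to $y$, all bottoms are less than $y$. The span of an active rectangle therefore cannot overlap the span of a rectangle with top $y$. This proves the first statement.

For the second, consider a base $[a,b]$ and assume the statement for the bases on its left. Their new heads have right ends at most $a$. By (F2), no active rectangle that has sunk overlaps $[a,b]$; if the base is on the floor, nothing can sink. Thus $[a,b]$ stays free until a rectangle lands for this column. The rectangles in its queue have width at most $b-a$, so they fit. By (F1), the one that lands has left end at most $a$, and hence right end at most $b$. $\square$
\end{myprf}

On flat ground we can start any number of columns at once. The grouping used for this is the shelf construction of \cite{coffman1980} turned on its side.

\begin{mylem}\label{lem:stacks}
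At level $y$, consider $j$ bases of total length $g$ whose spans do not overlap and which are not used by any column. Suppose that each is either free and at height $y$, or on top of an active rectangle. Let $N$ be a set of unplaced rectangles of width at most $\omega$ that are in no column's queue, and let $\ell>0$. We can form columns from $N$ on these bases so that the following hold in the ensuing sweep, whatever other columns are present.
\begin{enumerate}
\item[(a)] If $\area(N)\le(g-(j+1)\omega)\ell$, then all rectangles of $N$ are placed, with tops at most $y+\ell+2$.
\item[(b)] If $j=1$, the base is at height $y$, and $\area(N)>\ell+1$, then for $0\le t\le\ell$, rectangles of $N$ with total area at least $(g-\omega)t$ have been placed when the level reaches $y+t$.
\end{enumerate}
\end{mylem}

\begin{myprf}
Sort $N$ by nonincreasing width and cut it into consecutive queues, closing each as soon as its total height reaches $\ell$. Every queue has total height less than $\ell+1$. Let $u_i$ be the width of the first rectangle of queue $i$. Unless it is the last one, queue $i$ has total height at least $\ell$ and all its widths are at least $u_{i+1}$.

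Lay segments of lengths $u_1,u_2,\dots$ side by side along the bases, moving to the next base when the next segment is too long. Stop when the segments or the bases are used up. Each segment laid forms a column with its queue. Renew the new columns at height $y$ from left to right, and then sweep. Lemma~\ref{lem:renew} applies throughout.

(a) We have $\sum_i u_i\le\omega+\area(N)/\ell\le g-j\omega$. Less than $\omega$ is unused on any base that we leave, so all segments are laid. The bottom of a rectangle is at most $y+1$ plus the total height of its predecessors in its queue. Its top is therefore at most $y+\ell+2$.

(b) Now $\sum_i u_i\ge\area(N)/(\ell+1)>1\ge g$, so not all segments are laid. If $r$ of them are, then $u_1+\dots+u_{r+1}>g$, and so $u_2+\dots+u_{r+1}>g-\omega$. When the level reaches $y+t$, each queue $i\le r$ has either been placed entirely or has supplied heads covering all heights in $[y,y+t)$. In both cases it has contributed area at least $t\,u_{i+1}$. $\square$
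\end{myprf}

The next lemma starts one new column next to the existing ones. It assumes nothing about the ground below.

\begin{mylem}[Extension Lemma]\label{lem:extend}
Suppose that at level $y_0$ all columns have active heads lying in $[0,X]$. Let $F$ be a queue of rectangles of width at most $v$. Suppose that the queue of each column either is $F$ or contains only rectangles of width at least $v$. Sweep with filler $F$. Unless one of these queues runs out first, the following hold.
\begin{enumerate}
\item[(a)] Every loose rectangle placed in this sweep comes from $F$.
\item[(b)] If $X+v\le1$ and the rectangles taken from $F$ have width at least $v/2$, then at the end of some step with level at most $y_0+3$ there is a loose rectangle from $F$ with left end at most $X$.
\end{enumerate}
\end{mylem}

\begin{myprf}
(a) A rectangle from another queue is placed during a renewal, so it can be loose only if it sinks. By (F2), its span was then free at the previous level. Its width is at least $v$, which contradicts fullness at that level.

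(b) By Lemma~\ref{lem:renew}, the heads stay in $[0,X]$. By (a), from level $y_0+1$ on, every loose rectangle has been taken from $F$ in this sweep. Consider the end of a step at such a level. By fullness $[X,1]$ is not free, so there is a loose rectangle. Let $R$ be the leftmost one, and let $z$ be its left end. If $z\le X$, we are done. Otherwise $[X,z]$ is free, and so $z<X+v$.

We claim that, at the latest in the step that reaches the top of $R$, a new loose rectangle appears with left end at most
\begin{equation}\label{eq:progress}
\max\{X,\;z-v/2\}.
\end{equation}
When the level reaches the top of $R$, the span of $R$ becomes free. The new heads do not overlap it, since $z>X$. By (F2), neither do active rectangles that sink. Hence the filling continues until a rectangle lands, and by (F1) the first one to do so has left end at most $z$.

We may therefore let $R'$ be the first new loose rectangle with left end at most $z$, whether it appears in this step or an earlier one. When $R'$ is placed, every active rectangle on its left is a head. If $R'$ lands, (F1) shows that its left end is at most $X$. If $R'$ sinks, (F2) shows that it lies entirely to the left of $R$, so its left end is at most $z-v/2$. This proves the claim.

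Since $z<X+v$, two applications of (\ref{eq:progress}) give a left end at most $X$. Each raises the level by at most $1$. $\square$
\end{myprf}

Leftover rectangles will be placed by decreasing width. Part (a) of the next lemma is a rough form of the argument in \cite{baker1980}.

\begin{mylem}\label{lem:finish}
Let a packing of height at most $y_0$ be given. Place further rectangles, of total area $A$, in nonincreasing order of width.
\begin{enumerate}
\item[(a)] The resulting height is at most $y_0+3A+1$.
\item[(b)] If their widths lie in $[\varepsilon^2,\varepsilon]$, it is at most $y_0+A/(1-\varepsilon)+O(\Phi)$.
\end{enumerate}
\end{mylem}

\begin{myprf}
Let $F$ be the queue of these rectangles. The process is a sweep from level $y_0$ with filler $F$ and no columns. Let $y_1$ be the level at which $F$ runs out, so that the final height is at most $y_1+1$. For $y_0\le y<y_1$, let $u(y)$ be the width of the front rectangle and $f(y)$ the total width of the active rectangles, after filling at level $y$. Then $\int_{y_0}^{y_1}f(y)\,dy\le A$.

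(a) By fullness, every free interval is shorter than the span of every active rectangle. The number of maximal free intervals exceeds the number of active rectangles by at most one. Thus $f(y)\ge1/3$.

(b) Put $D=3/\varepsilon^2$. We claim that for $y_0+D\le y<y_1$,
\begin{equation}\label{eq:cover}
f(y)\ge(1-\varepsilon)\Bigl(1-\log\frac{u(y-D)}{u(y)}\Bigr).
\end{equation}
Write $v=u(y-D)$. If $u(y)<v/2$, the right-hand side is negative. Otherwise, observe that declaring columns with queue $F$ does not change the process, because a renewal takes the front of $F$ only when it fits. Starting at level $y-D$ with $X=0$, apply Lemma~\ref{lem:extend}(b) a total of $\lfloor1/v\rfloor\le\varepsilon^{-2}$ times. Each time, adopt the rectangle found and increase $X$ by $v$. At level $y$ there are then $\lfloor1/v\rfloor\ge(1-\varepsilon)/v$ heads, each of width at least $u(y)$. Since $r\ge1+\log r$ for $0<r\le1$, this gives (\ref{eq:cover}).

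The function $\log u$ is nonincreasing and varies by at most $\lambda$. The integral of $\log u(y-D)-\log u(y)$ over $[y_0+D,y_1)$ is therefore at most $D\lambda$. Integrating (\ref{eq:cover}) gives $A\ge(1-\varepsilon)(y_1-y_0-D-D\lambda)$. $\square$
\end{myprf}

We now start all columns of a configuration and prepare flat ground on almost all of the remaining width.

\begin{mylem}[Lid Lemma]\label{lem:lid}
Let a packing of height at most $y_0$ be given, and let $C$ be a nonempty configuration whose types have not run out. By placing rectangles of these types and narrow rectangles, we can reach one of the following situations at a level at most $y_0+3/\varepsilon+3$.
\begin{enumerate}
\item[(i)] A type of $C$ has just run out, or the last narrow rectangle has just been placed.
\item[(ii)] There are columns with active heads whose types occur in $C$ and contain $C$ as a multiset. Moreover, if some narrow rectangle was unplaced at the start, there is a free base of length $g\ge0$ at the current level such that
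\begin{equation}\label{eq:lid}
V+g\ge1-3\varepsilon,
\end{equation}
where $V$ is the sum of the nominal widths of the columns. No base is required if $g=0$.
\end{enumerate}
\end{mylem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.8cm,y=0.65cm]
\draw (0,5.4)--(0,0) (10,0)--(10,5.4);
\draw[fill=gray!12] (0,0) rectangle (3.8,5);
\node at (1.9,2.5) {other columns};
\draw (3.8,0) rectangle (7.4,1.2);
\node at (5.6,0.6) {$B$};
\foreach \a/\b in {3.8/1.9,4.3/2.0,4.8/2.1,5.3/2.2,5.8/2.4}
  \draw[fill=gray!40] (\a,1.2) rectangle (\a+0.5,\b);
\foreach \a/\b in {7.4/1.5,7.9/1.3,8.4/1.7,8.9/1.4,9.4/1.6}
  \draw[fill=gray!40] (\a,\b-0.7) rectangle (\a+0.5,\b);
\node at (6.05,1.8) {$S$};
\draw (6.3,1.7) rectangle (9.9,3.2);
\node at (8.1,2.45) {$L$};
\draw (3.8,3.2) rectangle (7.4,4.6);
\node at (5.6,3.9) {new head};
\draw[line width=2pt] (7.6,3.2)--(9.7,3.2);
\node at (8.65,3.65) {base};
\end{tikzpicture}
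\caption{The narrow rectangle $S$ keeps the lid $L$ near the right border}
\label{fig:lid}
\end{figure}

\begin{myprf}
We stop as soon as (i) occurs, so assume that it does not. Add copies of the last (narrowest) type of $C$ as long as the result is a configuration. List the result in the order of the types, with nominal widths $v_1\ge\dots\ge v_k$. Then $k\le1/\varepsilon$. Let $F$ be the last type and put
\[
v=v_k,\qquad X=v_1+\dots+v_k,\qquad X'=X-v.
\]
By construction $1-v<X\le1$.

Start at level $y_0$ without columns. For $i=1,\dots,k$, apply Lemma~\ref{lem:extend}(b) with the $i$th listed type as filler, and adopt the rectangle found. From then on, the head of column $i$ lies in $[0,v_1+\dots+v_i]$. This takes us to a level at most $y_0+3k$. The packing is full, the first $k-1$ heads lie in $[0,X']$, and the head $B$ of column $k$ has left end at most $X'$. If no narrow rectangle is unplaced, or if $X\ge1-3\varepsilon$, we are done. So assume that neither holds.

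Continue the sweep with filler $F$ towards the top $y_1$ of $B$. If there is a loose rectangle now, or at the end of a step below $y_1$, adopt it. Then $V\ge X+v>1$ and we are done. Otherwise, by fullness, some head has right end greater than $1-v\ge X'$. This head must be $B$. Put $q=1-v-\varepsilon$. Since $X'<q$, the span of $B$ contains $[q,q+\varepsilon]$.

At level $y_1$, renew the other columns that are due, and abandon column $k$. Then place the unplaced narrow rectangles in \textit{nondecreasing order of height}, until one lands with right end greater than $q$. Call it $S$ and call its right end $p$ (see Fig.~\ref{fig:lid}). Until $S$ is placed, $[q,q+\varepsilon]$ stays free: the rectangles that land end at or before $q$, and those that sink are covered by (F2). Thus all these narrow rectangles fit, and (F1) gives
\[
1-v-\varepsilon<p\le1-v.
\]
None of them has a higher top than $S$. Those whose spans overlap $[p,1]$ have sunk, so their tops are strictly lower than the top of $S$.

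Fill with $F$, and sweep with filler $F$ through all tops of active rectangles below the top of $S$. Now no active narrow rectangle overlaps $[p,1]$, and neither does a head. But this interval has length at least $v$, so by fullness it is not free. It therefore overlaps the span of a loose wide rectangle $L$, which comes from $F$ by Lemma~\ref{lem:extend}(a). Since $S$ is still active, $L$ lies in $[p,1]$. The width of $L$ is at least $v-\varepsilon$. Its left end is thus at most $1-v+\varepsilon<X+\varepsilon$, and its right end is at least $p+v-\varepsilon>1-2\varepsilon$.

Adopt $L$ as the head of column $k$. Sweep without a filler up to and including the step at the top $y_2$ of $L$. We have $y_2\le y_1+2\le y_0+3k+3$. Also $y_2$ is at least the top of $S$, so no narrow rectangle is active any more. If there is a loose rectangle, its nominal width is at least $v$, and adopting it gives $V>1$. If there is none, (F1) shows that the new head of column $k$ has left end at most $X'$. All active rectangles then lie in $[0,X]$. Hence the part $[X+\varepsilon,1-2\varepsilon]$ of the top side of $L$ is a free base, and its length is $g=1-3\varepsilon-X$. $\square$
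\end{myprf}

The last lemma extracts a short list of configurations from the given packing. It is a version of the rounding in \cite{kenyon2000}, with the geometric grouping of \cite{karmarkar1982}; see also \cite{sviridenko2012}.

\begin{mylem}\label{lem:plan}
The number $m$ of types is $O(\lambda/\varepsilon)$. In time polynomial in the input size and $1/\varepsilon$, we can find at most $m$ configurations $C$, with durations $x_C>0$, such that
\[
\sum_C x_C\le(1+4\varepsilon)H+4\lambda,\qquad \sum_C a_{\tau C}\,x_C=H_\tau\quad\text{for every type }\tau.
\]
Here $a_{\tau C}$ is the multiplicity of $\tau$ in $C$, and $H_\tau$ is the total height of $\tau$.
\end{mylem}

\begin{myprf}
A type closed because of its total height has area at least $\gamma/2$, so there are at most $2H/\gamma\le2\lambda/\varepsilon$ such types. After any other type except the last, the nominal width drops by a factor $1-\varepsilon$. This happens at most $\lambda/\varepsilon$ times.

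Delete the narrow rectangles from the given packing. For each $r=0,\dots,\lambda-1$, add on top a row of $2^r$ dummy rectangles of width $2^{-r}$ and height $4\gamma$. The enlarged packing has height at most $H+4\gamma\lambda=(1+4\varepsilon)H+4\lambda$.

Let $\varepsilon<w\le1$. Among the types of nominal width at least $w$, at most one contains a rectangle narrower than $w$, and its total height is less than $\gamma/w+1\le2\gamma/w$. The dummy rectangles with $w\le2^{-r}<2w$ have total height $2^r\cdot4\gamma>2\gamma/w$. So the rectangles of width at least $w$ in the enlarged packing have at least as much total height as the types of nominal width at least $w$.

Form two piles, each with the widest objects at the bottom. The first consists of the rectangles of the enlarged packing. The second has a block of height $H_\tau$ for each type $\tau$. Label each horizontal cross-section of the first pile with the type at the same height in the second pile, if there is one. By the preceding paragraph, the label $\tau$ is used over total height $H_\tau$, and its nominal width never exceeds the width of the cross-section.

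Carry the labels back to the enlarged packing, and cut that packing horizontally at all tops, bottoms and changes of label. The labels in each slice form a configuration, and the heights of the slices are durations satisfying the two displayed conditions. Finally, minimize $\sum x_C$ over these configurations subject to the $m$ equations and $x_C\ge0$. A basic optimal solution has at most $m$ nonzero variables. $\square$
\end{myprf}

\begin{mythem}[Asymptotic Completeness Theorem]\label{thm:main}
There is an absolute constant $c$ with the following property. Suppose that rectangles of largest height $h$ are packed into a strip up to height $H$, and let $0<\varepsilon\le1/2$. Then, with the same orientations and the same strip, some ordering $\pi$ satisfies
\[
\BL(\pi)\le(1+\varepsilon)H+c\,\varepsilon^{-2}\log(1/\varepsilon)\,h.
\]
For rational data, $\pi$ can be computed from the packing in time polynomial in the input size and $1/\varepsilon$.
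\end{mythem}

\begin{myprf}
It suffices to reach height $H+O(\varepsilon H+\Phi)$ for $\varepsilon=2^{-\lambda}$, since $\varepsilon$ may then be decreased by a constant factor. Put $\ell=\varepsilon H$. We go through the configurations of Lemma~\ref{lem:plan}, and treat each configuration $C$ in \textit{rounds} until its duration is used up. A round has four parts.
\begin{enumerate}
\item[(1)] Delete from $C$ the types that have run out. If nothing remains, go to the next configuration.
\item[(2)] Apply Lemma~\ref{lem:lid}. In situation (i), skip part (3).
\item[(3)] If $g>0$ and the unplaced narrow rectangles have area greater than $\ell+1$, form columns from them on the free base by Lemma~\ref{lem:stacks}, with $\omega=\varepsilon$. In any case, sweep without a filler until the level has risen by $\ell$, or the duration of $C$ is used up, or one of its types runs out. We call this part a \textit{run}, and deduct its length from the duration of $C$.
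\item[(4)] Abandon all columns and raise the level by $1$, so that no rectangle is active.
\end{enumerate}
At most $m+1$ rounds end because a type or the supply of narrow rectangles runs out. At most $m$ rounds finish a configuration, and $O(1/\varepsilon+\lambda/\ell)$ rounds contain a run of length $\ell$. As $H\ge1$, there are $O(\lambda/\varepsilon)$ rounds. Outside its run, a round raises the level by $O(1/\varepsilon)$. The total rise outside the runs is therefore $O(\Phi)$.

After the last round, all wide rectangles are placed. Indeed, suppose that a type $\tau$ has not run out. Then every configuration containing $\tau$ has used its whole duration. The heads of type $\tau$ thus have total height at least $\sum_Ca_{\tau C}x_C=H_\tau$, a contradiction. We distinguish two cases.

\textit{Case 1: the narrow rectangles still unplaced have area at most $\ell+1$.} The height so far is at most $\sum x_C+O(\Phi)$. Placing the remaining rectangles by Lemma~\ref{lem:finish}(a) adds at most $3\ell+4$, which gives the required bound.

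\textit{Case 2: their area is greater than $\ell+1$.} Then this was so throughout, and both (\ref{eq:lid}) and Lemma~\ref{lem:stacks}(b) apply to every run. During a run, the wide heads have total width at least $(1-\varepsilon)V$. A round whose run has length $t$ therefore places area at least
\begin{equation}\label{eq:dense}
\bigl((1-\varepsilon)V+g-\varepsilon\bigr)t\ge(1-5\varepsilon)t.
\end{equation}
Consider the moment just before the last run begins. Let $y^*$ be the level and $A^*$ the area placed at that moment. If there is no run at all, take the empty packing, with $y^*=A^*=0$. By (\ref{eq:dense}),
\begin{equation}\label{eq:star}
y^*\le A^*/(1-5\varepsilon)+O(\Phi).
\end{equation}
Divide the rectangles unplaced at that moment into three sets, with widths in $(0,\varepsilon^2]$, $(\varepsilon^2,\varepsilon]$ and $(\varepsilon,1]$. Let their areas be $A_1$, $A_2$ and $A_3$. The rounds end at a height at most $y^*+\ell+O(\Phi)$ with all wide rectangles placed. Since $A^*\le H$, it follows that
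\[
A_3\le y^*+\ell+O(\Phi)-A^*=O(\varepsilon H+\Phi).
\]

We now keep the ordering only up to that moment, and continue it differently. The top sides of the heads, together with the free base, give $j\le1/\varepsilon+1$ bases. By (\ref{eq:lid}), their total length is at least $1-4\varepsilon$. For the empty packing we use the floor. Abandon the wide columns, and place the first set, if it is nonempty, by Lemma~\ref{lem:stacks}(a) with $\omega=\varepsilon^2$. As $(j+1)\omega\le2\varepsilon$, we may use $A_1/(1-6\varepsilon)$ in place of $\ell$. Then place the second set by Lemma~\ref{lem:finish}(b) and the third by Lemma~\ref{lem:finish}(a). By (\ref{eq:star}), the final height is at most
\[
y^*+\frac{A_1}{1-6\varepsilon}+\frac{A_2}{1-\varepsilon}+3A_3+O(\Phi)
\le\frac{A^*+A_1+A_2}{1-6\varepsilon}+O(\varepsilon H+\Phi).
\]
Since $A^*+A_1+A_2\le H$, this is the required bound.

The construction solves one linear program, simulates at most $2n$ Bottom-Left actions, and makes a number of steps polynomial in $n$ and $1/\varepsilon$. $\square$
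\end{myprf}

\begin{mythem}\label{thm:scheme}
Given rectangles of fixed orientation and a strip, with rational sizes, and given $0<\varepsilon\le1/2$, we can compute in time polynomial in the input size and $1/\varepsilon$ an ordering $\pi$ with
\[
\BL(\pi)\le(1+\varepsilon)\OPT+O\bigl(\varepsilon^{-2}\log(1/\varepsilon)\bigr)h.
\]
\end{mythem}

\begin{myprf}
Kenyon and R\'emila \cite{kenyon2000} compute, in time polynomial in the input size and $1/\varepsilon$, a packing of height at most $(1+\varepsilon)\OPT+O(\varepsilon^{-2})h$. Apply their algorithm and then Theorem~\ref{thm:main}, both with $\varepsilon/3$. $\square$
\end{myprf}

Write $T=\OPT/h$. Choosing $\varepsilon=\min\{1/2,(\log(2T)/T)^{1/3}\}$ gives
\[
\min_\pi\frac{\BL(\pi)}{\OPT}\le1+O\Bigl(\Bigl(\frac{\log(2T)}{T}\Bigr)^{1/3}\Bigr).
\]
The same bound holds for rotatable rectangles, as considered in \cite{huang2011}, if orientations are chosen together with the ordering and $h$ denotes the longest side: apply Theorem~\ref{thm:main} to an optimal packing. We do not claim that the exponent $1/3$ is best possible. In particular, we do not know whether some ordering always reaches $\OPT+O(h)$.

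\section{The Three-dimensional Case}
We now ask whether Theorem~\ref{thm:main} has an analogue for boxes. The container has a fixed cross-section and unbounded depth, and the depth of the packing is to be minimized. The corresponding heuristic gives each box the position with the smallest depth coordinate, then the lowest, then the leftmost. The following counterexample shows that the answer is no. Its seven rectangles are adapted from the example of \cite{hz2024}.

\begin{table}[ht]
\centering
\caption{A packing of seven rectangles into a $70\times31$ cross-section}
\label{tbl:kit}
\begin{tabular}{lccl}
\hline
Kind & Width & Height & Bottom-left corner points\\
\hline
large & 29 & 20 & $(0,0)$, $(40,10)$\\
flat & 20 & 10 & $(30,0)$, $(50,0)$, $(0,20)$, $(20,21)$\\
small & 10 & 11 & $(30,10)$\\
\hline
\end{tabular}
\end{table}

\begin{mythem}
For every positive integer $M$ there are $7M$ boxes of depth $1$ and fixed orientation that can be packed into a container of cross-section $70\times31$ up to depth $M$, while the heuristic needs depth at least $33M/32$ under every ordering.
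\end{mythem}

\begin{myprf}
Take $M$ copies of the seven rectangles in Table~\ref{tbl:kit} and give each depth $1$. They can be packed up to depth $M$. The heuristic uses only integer depth coordinates, so it forms layers. The rectangles of one layer, in their order of arrival, are placed by Bottom-Left actions. In particular, each touches the border or an earlier rectangle on its left, and likewise below.

Every coordinate in a layer is thus a sum of widths or a sum of heights, and is within $3$ of a multiple of $10$. Round all coordinates to the nearest multiple of $10$ and divide by $10$. This gives a packing of rectangles of sizes $3\times2$, $2\times1$ and $1\times1$ into a $7\times3$ grid. Let their numbers be $n_1$, $n_2$ and $n_3$. Every large rectangle meets the middle row, so $n_1\le2$. By area, $6n_1+2n_2+n_3\le21$, and hence $3n_1+n_2\le10$. Adding these three inequalities gives
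\begin{equation}\label{eq:weight}
10n_1+3n_2+n_3\le33,
\end{equation}
with equality only if $(n_1,n_2,n_3)=(2,4,1)$.

Suppose that equality holds. Then the rounded packing is a tiling, and its middle row consists of the two large rectangles and the small one. By parity, each outer row meets exactly one large rectangle, whose left end is even. So the large rectangles have rounded left ends $0$ and $4$, and the small one is in the center. There are two possibilities.

First, let the right large rectangle be the upper one. The two flat rectangles of the top row are on its left, so its true left end is at least $40$. Neither was placed before it, since its place would have offered a lower position. On its left it therefore touches the small rectangle, the only other one with rounded right end $4$. The small rectangle touches the left large one, which touches the border. This makes the left end $39$, a contradiction.

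Second, let the left large rectangle be the upper one. Let $P$ and $Q$ be the flat rectangles of the top row, from left to right. Then $P$ is above the small rectangle, which is above a flat one, so the bottom of $P$ is at least $21$. The rectangle $Q$ rests on the right large one and has bottom $20$. On its left, $Q$ can touch only $P$, so $P$ was placed first. But then the lower position of $Q$ was available to $P$, again a contradiction.

Hence the left-hand side of (\ref{eq:weight}) is at most $32$ in every layer. Its sum over all layers is $33M$, so there are at least $33M/32$ layers. $\square$
\end{myprf}

Reading the layers as bins, we see that the Bottom-Left heuristic is also not asymptotically complete for two-dimensional bin packing with fixed orientations. Theorem~\ref{thm:main} thus depends on the container being one long strip. We have not tried to optimize the constant $33/32$, and we leave the following problem open.

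\textit{In the three-dimensional case, what is the exact asymptotic ratio between the depth reached by the heuristic under the best ordering and the optimal depth?}

\end{document}
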